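# Distortion Floors for Online Codebooks that Track Drifting Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Greedy Learning compresses the features sent between modules with a codebook updated by exponential moving averages (EMA). We prove limits on how well such a codebook can follow changing features, and these limits hold for every codebook size.

We consider independent batches from bounded densities on $\mathbb R^d$ that decay at most exponentially across some slab. Suppose that a constant fraction of the mass spends the second half of $T$ updates beyond the slab, where there were initially no atoms. Then EMA with fixed batch size and decay has average squared error $\Omega(T^{-2/(d+2)})$. Under translation at speed $v$, its long-run error is $\Omega(v^{2/(d+2)})$. Both bounds also hold for gradient updates. Full-batch gradient updates attain the second in every dimension, for compactly supported sources and a suitable initial codebook.

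For full-batch EMA on a translating uniform scalar source, we obtain the exact constants. As $v\to0$, at most $(1+o(1))/\sqrt{2v}$ atoms remain in use, and the best long-run error over all decays and initial codebooks is $(1+o(1))v/3$.

## 1. Introduction

Training the modules of a network on separate machines requires sending features between them. Decoupled Greedy Learning (DGL) removes the backward traffic, and Belilovsky et al. (2021) reduce the forward traffic by vector quantization. Each feature vector is replaced by the index of the nearest of $C$ atoms. Since the features change during training, the atoms are updated online with the EMA rule of van den Oord et al. (2017).

That paper reports experimentally that the codebook adapts quickly and can be refreshed rarely. Its theory does not cover the quantizer. For a fixed, compactly supported source, $C$ well-placed atoms give squared error $O(C^{-2/d})$. One might therefore expect that, under slow drift, a few more bits per index can always buy a more accurate link.

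We show that this fails. Averaging moves atoms through a populated region only at a rate proportional to the *squared* quantization error. An accurate codebook has many atoms to move, yet moves them slowly. Balancing these two effects gives an error floor that does not depend on $C$. Drift has been identified before as a cause of unused atoms (Huh et al., 2023; Lu et al., 2026a), but we know of no earlier rate for the resulting error.

Sec. 2 defines the model. Sec. 3 gives the lower bounds, and Sec. 4 gives examples showing where they are tight. Sec. 5 discusses earlier work, and all proofs are in the Appendix. The results concern reconstruction error rather than classification accuracy.

## 2. Online Quantization of Drifting Features

### 2.1 Preliminaries

At step $t$ the quantizer receives $B$ independent samples from a density $p_t$ on $\mathbb R^d$, with empirical law $\mu_t$. The sequence $(p_t)$ is deterministic and the batches are independent. The *full-batch* case $B=\infty$ means $\mu_t=p_t$.

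The codebook has atoms $c_1^t,\dots,c_C^t$, which are deterministic and distinct at $t=0$. Let $V_i^t$ be the Voronoi cell of atom $i$, let $Q^t(x)$ be the atom nearest to $x$, and put $r^t(x)=|x-Q^t(x)|$. The distortion and its average are

$$D_t=\mathbb E\int r^t(x)^2p_t(x)\,dx,\qquad \bar D_T=\frac1T\sum_{t<T}D_t .$$

The source *translates at speed $v$* if $p_t(x)=p(x-vte_1)$.

### 2.2 Update Rules

Let $P_i^t=\mu_t(V_i^t)$, and let $z_i^t$ be the mean of $\mu_t$ on $V_i^t$. An atom with $P_i^t=0$ stays where it is, and we set $\beta_i^t=0$. The other atoms move by

$$c_i^{t+1}=c_i^t+\beta_i^t(z_i^t-c_i^t),\qquad \beta_i^t\in[0,1].\tag{1}$$

**EMA rule.** This is the rule used in DGL. Given a decay $\lambda\in[0,1)$ and weights $N_i^0\in[0,1]$, set

$$N_i^{t+1}=\lambda N_i^t+(1-\lambda)P_i^t,\qquad \beta_i^t=(1-\lambda)P_i^t/N_i^{t+1}.$$

**Gradient rule.** Set $\beta_i^t=\Gamma P_i^t$ with $\Gamma\in(0,1]$. This is a gradient step on half the mean squared error of the batch.

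Neither rule restarts unused atoms.

## 3. Theoretical Analysis

We use the following assumption throughout.

**Assumption 1 (Bounded densities).** Each $p_t$ has a finite second moment and satisfies $p_t\le A$.

We call $p$ *$\Lambda$-regular on $(a,b)$*, where $\Lambda\ge0$, if $x_1\mapsto e^{\Lambda x_1}p(x)$ is nondecreasing on the bounded interval $(a,b)$ for all $x_2,\dots,x_d$. This restricts $p$ only inside one slab and only in one direction. Isotropic Gaussians, the uniform law on a ball and log-Lipschitz densities on a cube are all regular on a slab of positive mass.

The letters $\kappa$ and $K$ denote positive constants that may change from line to line. They never depend on $C$, $T$, $v$, $\Gamma$ or the initial codebook.

### 3.1 The Cost of Moving Atoms

Secs. 3.1 and 3.2 cover two cases:

- the gradient rule with any $B\le\infty$, with constants independent of $B$;
- the EMA rule with $B<\infty$, where we put $\Gamma=1$ and constants may depend on $B$ and $\lambda$.

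Individual quantization errors have size about $\sqrt{D_t}$. Our first lemma shows that their net forward component is much smaller.

**Lemma 1.** Let $X\sim p$, where $p$ is $\Lambda$-regular on $(a,b)$. Let $\psi(s)=\min\{1,\operatorname{dist}(s,\mathbb R\setminus(a,b))\}$. For every codebook,

$$\mathbb E\big[\psi(Q(X)_1)\,(X_1-Q(X)_1)\big]\le\frac{3+\Lambda}{2}\,\mathbb E|X-Q(X)|^2 .$$

This cancellation does not apply directly to EMA, because each atom has its own random step size, correlated with the shape of its cell. The main step of the analysis is to show that the cancellation survives.

**Lemma 2.** Suppose that $p_t$ is $\Lambda$-regular on $(a_t,b_t)$. Let $\psi_t$ be the corresponding function from Lemma 1, and put $\Phi_t(x)=\int_{-\infty}^{x_1}\psi_t$. Then

$$\sum_{t<T}\sum_{i=1}^C\mathbb E\big[\Phi_t(c_i^{t+1})-\Phi_t(c_i^t)\big]\le K+K(1+\Lambda)\Gamma\sum_{t<T}D_t ,$$

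where $K$ does not depend on $\Lambda$ or on the intervals.

The sum $\sum_i\Phi_t(c_i)$ is a smoothed count of the atoms beyond the slab. Each atom brought across therefore costs a fixed amount of cumulative distortion.

### 3.2 Lower Bounds in Every Dimension

The first bound allows any form of drift, abrupt or gradual.

**Theorem 3.** Let $L\ge1$ and $T\ge2$. Suppose that:

1. all atoms start in $\{x_1\le0\}$;
2. every $p_t$ is $\Lambda$-regular on $(0,L)$;
3. $p_t$ gives mass at least $q>0$ to $\{x_1\ge L+1\}$ for $T/2\le t<T$.

Then, for every $C$,

$$\bar D_T\ge\kappa\min\Big\{1,\Big(\frac{L}{(1+\Lambda)\Gamma T}\Big)^{2/(d+2)}\Big\}.$$

Here $\kappa$ depends only on $d,A,q$ and, for EMA, on $B,\lambda$.

The second bound allows any initial codebook.

**Theorem 4.** Let $p$ be regular on a slab of positive mass, and let it translate at speed $0<v\le v_0(p)$. For every $C$ and $T\ge2$,

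$$\bar D_T\ge\kappa\min\Big\{1,\ (v/\Gamma)^{2/(d+2)},\ (vT/C)^{2/d}\Big\},$$

where $\kappa$ may depend on $p$. In particular, $\liminf_T\bar D_T\ge\kappa\min\{1,(v/\Gamma)^{2/(d+2)}\}$ for every $C$.

The third term accounts for atoms placed in advance along the path of the source.

### 3.3 EMA with Full Batches

For EMA, the constants above deteriorate polynomially in $B$ and $1/(1-\lambda)$. DGL quantizes thousands of vectors per step, so we also study $B=\infty$. The relevant parameter is the lag

$$\delta=v/(1-\lambda).$$

A codebook that merely trailed the source by $\delta$ would lose about $\delta^2$. The actual loss is much larger.

**Theorem 5.** Let $d=1$ and $B=\infty$. Let the uniform law on $[0,1]$ translate at speed $0<v\le1/3$. Let $C$ be arbitrary, and let $R\ge1$ be an upper bound on the initial atoms.

(a) Take any gains $\beta_i^t\in[0,1]$ in (1). For $t>R/v$, put $s=v-R/t$. At time $t$, fewer than $\frac32+(2s)^{-1/2}$ cells have positive mass, and

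$$D_t\ge\frac s3\big(1-\sqrt{2s}\big)^4 .$$

(b) Take the EMA rule with $\lambda\ge1/2$ and $\delta\log(1/v)\le1/4$. For an absolute constant $\kappa$ and every $t\ge4R/v$,

$$D_t\ge\kappa\,\delta/\log(1/v).$$

Call a run of full-batch EMA *steady* if every atom moves by $ve_1$ at each step and $N_i^t=P_i^t>0$. For such runs the linear floor holds in every dimension, without a logarithm.

**Proposition 6.** Let $p$ be regular on a slab of positive mass and translate at speed $v$. Every steady run satisfies $D_t\ge\kappa\min\{1,\delta\}$, where $\kappa$ depends only on $p$.

## 4. Examples

### 4.1 Codebooks that Keep Up

We first construct codebooks that move rigidly with the source.

**Proposition 7.** Let $p$ be supported in $[0,\infty)\times[0,\rho]^{d-1}$, with $\mathbb Ee^{X_1/2}<\infty$, and let it translate at speed $v$. If $v/\Gamma$ is small enough, some codebook of at most $K(\Gamma/v)^{d/(d+2)}$ atoms is moved by exactly $ve_1$ at each step of the full-batch gradient rule. Its distortion is at most $K(v/\Gamma)^{2/(d+2)}$.

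**Corollary 8.** Consider the full-batch gradient rule in any dimension.

(a) If $p$ is compactly supported and regular on a slab of positive mass, then, as $v/\Gamma\to0$,

$$\inf_{C,\,c^0}\ \liminf_T\bar D_T=\Theta\big((v/\Gamma)^{2/(d+2)}\big).$$

(b) For large $T$, some instance of Theorem 3 with $A=L=\Lambda=\Gamma=q=1$ has $\bar D_T\le K(\log T/T)^{2/(d+2)}$.

On the line, Theorem 3 is attained without a logarithm by a stochastic EMA rule.

**Proposition 9.** Let every $p_t$ be uniform on $[-1,3]$, and start with $\lceil T^{1/3}\rceil$ atoms in $[-1,0]$. The EMA rule with $B=1$ and $\lambda=0$ has $\bar D_T=\Theta(T^{-2/3})$.

### 4.2 An Exact Solution for EMA

**Proposition 10.** For the source of Theorem 5 and every $n\ge1$ with $2\delta n(n-1)<1$, there is a steady run with $n$ atoms and

$$D_t=\frac1{12n^2}+\frac{\delta^2(n^2+2)}3 .$$

As $\delta\to0$, the choice $n=\lfloor(2\delta)^{-1/2}\rfloor$ gives $D_t=\delta/3+O(\delta^2)$. For the uniform law on $[0,1]^d$, there is a steady run with $D_t=O(\delta)$.

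Thus Proposition 6 is tight on the cube, and Theorem 5(b) is tight up to its logarithm. Taking $\lambda=0$ shows that both leading constants of Theorem 5(a) are exact.

**Corollary 11.** For the source of Theorem 5, the infimum of $\liminf_tD_t$ over all decays, codebook sizes and initial states of full-batch EMA is $(1+o(1))v/3$ as $v\to0$.

**Codebook size.** For this source, index bits beyond $\frac12\log_2\frac1{2v}+o(1)$ eventually go unused. Belilovsky et al. (2021) observe a plateau in accuracy as $C$ grows. We do not claim that drift causes that particular plateau.

**Update frequency.** Updating the codebook once every $1/\alpha$ steps replaces $v$ by $v/\alpha$. To leading order, this multiplies the floor of Corollary 11 by $1/\alpha$.

Updating at every step but *transmitting* the codebook rarely is cheaper. In Proposition 10 each atom lies $\delta$ behind its cell's mean. A decoder whose codebook is $j$ steps old therefore suffers the extra error $(\delta+jv)^2-\delta^2$. This is negligible against $\delta/3$ exactly when $jv=o(\sqrt\delta)$.

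### 4.3 Replacing Atoms

Under the same drift, a rule that replaces atoms can beat the floor of Theorem 4 by a polynomial factor.

**Proposition 12.** Let the uniform law on $[0,1]^d$ translate at speed $v\le1/2$. Use as codebook one sample from each of the last $\lceil1/v\rceil$ batches. For $t\ge\lceil1/v\rceil$, the distortion is $O(v)$ if $d=1$, $O(v\log(1/v))$ if $d=2$, and $O(v^{2/d})$ if $d\ge3$.

## 5. Related work

The quantizer of Belilovsky et al. (2021) builds on van den Oord et al. (2017) and Caccia et al. (2020). Huh et al. (2023) and Lu et al. (2026a,b) are the closest works on the effect of drift. They explain that unselected atoms fall behind a moving encoder, and they propose remedies. Our bounds quantify the loss and show that it occurs even when every atom is selected at every step. Biehl et al. (2019) study supervised prototype learning under drift by methods from statistical physics. The idea of replacing atoms, used in Proposition 12, appears in Fritzke (1997) and Zeghidour et al. (2021).

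For a fixed source, Bottou and Bengio (1995) and Dasgupta et al. (2022) study the convergence of online $k$-means, and Du et al. (2006) study that of Lloyd's algorithm. Caglioti et al. (2015) and Iacobelli et al. (2019) relate the motion of many atoms to ultrafast diffusion. Dimensional analysis of that equation suggests the exponent $2/(d+2)$, and this picture guided Lemma 2. Our bounds need no continuum limit and apply to arbitrary arrangements of atoms.

Several ingredients are standard. The volume bound in Lemma 13 is classical (Graf and Luschgy, 2000), as is the monotonicity of the scalar Lloyd map. Charging a price for atoms, as in the proof of Proposition 7, is familiar from facility location and resembles entropy-constrained quantization (Chou et al., 1989).

## 6. Conclusion

For regular drifting sources, codebooks updated by averaging have an error floor that extra atoms cannot remove. We determined its order for full-batch gradient updates in every dimension, and its exact constant for full-batch EMA on a uniform scalar source.

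Two gaps remain. For finite-batch EMA, our only matching example is Proposition 9. For full-batch EMA with $d\ge2$, our lower bound covers only steady runs.

## Appendix A. Proofs

### A.1 Lemma 1

Put $f=r^2/2$. This function is locally Lipschitz, and $\nabla f(x)=x-Q(x)$ almost everywhere. Since $\psi$ is 1-Lipschitz,

$$\psi(Q(x)_1)(x_1-Q(x)_1)\le\psi(x_1)\partial_1f(x)+r(x)^2 .$$

Next,

$$\int\psi\,\partial_1f\,p=\int\partial_1(\psi fe^{-\Lambda x_1})\,e^{\Lambda x_1}p+\int(\Lambda\psi-\psi')fp .$$

On each line parallel to $e_1$, the function $\psi fe^{-\Lambda x_1}$ is nonnegative and vanishes outside $(a,b)$. On that interval, $e^{\Lambda x_1}p$ is bounded and nondecreasing. Integration by parts shows that the first term on the right is nonpositive. The second is at most $\frac{1+\Lambda}2\int r^2p$. ∎

### A.2 Lemma 2

Put $\Delta_i=c_i^{t+1}-c_i^t$. When $P_i^t>0$, put $g_i=\beta_i^t/P_i^t$. By Jensen's inequality and $\beta_i^t\le1$,

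$$\Delta_i=g_i\int_{V_i^t}(x-c_i^t)\,d\mu_t,\qquad |\Delta_i|^2\le g_i\int_{V_i^t}(r^t)^2\,d\mu_t .$$

Since $\psi_t$ is 1-Lipschitz, it follows that

$$\sum_i\big[\Phi_t(c_i^{t+1})-\Phi_t(c_i^t)\big]\le\sum_ig_i\int_{V_i^t}\Big[\psi_t(c^t_{i,1})(x_1-c^t_{i,1})+\frac{(r^t)^2}2\Big]d\mu_t.\tag{2}$$

For the gradient rule $g_i=\Gamma$. Conditioning on the codebook and applying Lemma 1 bounds the expectation of (2) by $(2+\Lambda/2)\Gamma D_t$, which settles this case.

**The EMA step sizes.** Put $n_i^t=BN_i^t/(1-\lambda)$. Then $n_i^{t+1}$ equals $\lambda n_i^t$ plus the number of samples of batch $t$ assigned to atom $i$, and $g_i=B/n_i^{t+1}$.

For a sample $X$, let $I_X$ and $r_X$ be its index and its error when it is quantized. If $X$ belongs to batch $t$, then $n=n_{I_X}^{t+1}\ge1$, and

$$0\le1-\frac1n\le n-1\le\theta_X:=K\lambda^{t+1}+\sum_{s\le t}\lambda^{t-s}\sum_{\substack{Y\in\text{batch }s\\Y\ne X}}\mathbf 1\{I_Y=I_X\}.$$

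The right side of (2) is therefore at most

$$\sum_{X\in\text{batch }t}\Big[\psi_t(Q^t(X)_1)(X_1-Q^t(X)_1)+\frac{r_X^2}2+\theta_Xr_X\Big].$$

Lemma 1 bounds the expected sum of the first two terms by $B(2+\Lambda/2)D_t$. It remains to bound the third.

**Two samples assigned to the same atom.** Let $X$ and $Y$ be distinct samples from batches $t$ and $s\le t$. We claim that

$$\mathbb E\big[r_X\mathbf 1\{I_Y=I_X\}\big]\le KB^2(t-s+1)\sum_{u=s}^tD_u.\tag{3}$$

Let $S$ be the sum of the errors of all samples in batches $s,\dots,t$ other than $X$. Let $U=r^s(X)$ be the distance from $X$ to the codebook at time $s$.

In one step an atom moves by at most the sum of the errors of its samples. Hence no atom moves by more than $S$ between times $s$ and $t$, and $|r_X-U|\le S$. If $I_X=I_Y=i$, then

$$|X-Y|\le r_X+|c_i^t-c_i^s|+r_Y\le U+3S .$$

Separating the cases $U\ge S$ and $U<S$ gives

$$r_X\mathbf 1\{I_Y=I_X\}\le2U\,\mathbf 1\{|X-Y|\le4U\}+2S\,\mathbf 1\{|X-Y|\le4S\}.$$

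Now $Y$ is independent of $(X,U)$, and $X$ is independent of $(Y,S)$. By Assumption 1, a ball of radius $h$ has probability at most $\min\{1,Kh^d\}\le Kh$. The left side of (3) is thus at most $K(\mathbb EU^2+\mathbb ES^2)$. Finally,

$$\mathbb EU^2\le2D_t+2\mathbb ES^2,\qquad \mathbb ES^2\le B^2(t-s+1)\sum_{u=s}^tD_u,$$

where the second bound is the Cauchy–Schwarz inequality. This proves (3).

**Summation.** Use $\lambda^{t+1}\mathbb Er_X\le\lambda^{2t+2}+D_t$, and apply (3) with $k=t-s$. This gives

$$\sum_{t<T}\sum_{X\in\text{batch }t}\mathbb E[\theta_Xr_X]\le K+K\Big(1+\sum_{k\ge0}\lambda^k(k+1)^2\Big)\sum_{t<T}D_t .$$

The series converges, which completes the proof. ∎

### A.3 Theorems 3 and 4

**Lemma 13.** Suppose that $p_t$ gives mass at least $q$ to a set $E$. Let $m$ be the number of atoms within distance $\eta$ of $E$ at time $t$. Then $\mathbb Em+1\ge\kappa D_t^{-d/2}$, where $\kappa=\kappa(d,A,q,\eta)$.

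*Proof.* Let $\omega_d$ be the volume of the unit ball, and put

$$h=\min\big\{\eta,\ (q/(2A\omega_d(m+1)))^{1/d}\big\}.$$

The balls of radius $h$ around the $m$ atoms have total mass at most $q/2$. Every other point of $E$ has error at least $h$. Hence $\int(r^t)^2p_t\ge qh^2/2\ge\kappa(m+1)^{-2/d}$. Take expectations and apply Jensen's inequality. ∎

*Proof of Theorem 3.* Take $(a_t,b_t)=(0,L)$. The function $\Phi$ is nonnegative, vanishes at every initial atom, and is at least $L/4$ on $\{x_1\ge L\}$.

At least $T/3$ integers lie in $[T/2,T)$, so one of them satisfies $D_t\le3\bar D_T$. Apply Lemma 2 up to this time, and Lemma 13 with $E=\{x_1\ge L+1\}$ and $\eta=1$. We obtain

$$\frac L4\big(\kappa\bar D_T^{-d/2}-1\big)\le K+K(1+\Lambda)\Gamma T\bar D_T .$$

Since $L\ge1$, this gives $\bar D_T^{-d/2}\le K\max\{1,(1+\Lambda)\Gamma T\bar D_T/L\}$, which is the claim. ∎

*Proof of Theorem 4.* Let $p$ be regular on $(a,b)$. Choose $\eta\in(0,1]$ such that the slab $a+3\eta\le x_1\le b-3\eta$ has positive mass, and set $v_0=\eta$.

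Take $(a_t,b_t)=(a+vt,b+vt)$ and $S_t=\sum_i\Phi_t(c_i^t)$, so that $0\le S_t\le(b-a)C$. Let $m_t$ count the atoms with $c_{i,1}^t-vt\in[a+2\eta,b-2\eta]$.

The difference $\Phi_t-\Phi_{t+1}$ is nonnegative everywhere. It is at least $\eta v$ at each atom counted by $m_{t+1}$. Therefore

$$S_{t+1}-S_t\le\sum_i\big[\Phi_t(c_i^{t+1})-\Phi_t(c_i^t)\big]-\eta v\,m_{t+1}.$$

Summing and applying Lemma 2 gives

$$\eta v\sum_{t=1}^{T-1}\mathbb Em_t\le KC+K\Gamma T\bar D_T .$$

By Lemma 13 and Jensen's inequality, $\sum_{t=1}^{T-1}(\mathbb Em_t+1)\ge\kappa T\bar D_T^{-d/2}$. Hence

$$\bar D_T^{-d/2}\le K\max\{1,\ \Gamma\bar D_T/v,\ C/(vT)\}.$$

The three cases give the three terms of the theorem. ∎

### A.4 Theorem 5

Work in the moving frame $y_i=c_i^t-vt$, where the source is uniform on $[0,1]$ and each step ends by subtracting $v$. Cell means $z_i$ are also measured in this frame. Label the atoms so that $y_1>\dots>y_C$. Update (1) keeps each atom in the interior of its old cell, so this order is preserved.

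**Comparison.** Write $(\mathsf Ab)_i=(b_{i-1}+2b_i+b_{i+1})/4$. Suppose that $b\ge0$, that $b_0+b_1\ge2$, and that $y_i\le b_i$ for $1\le i\le C$. A cell of positive mass meets $[0,1]$ in an interval. Its right endpoint is at most $(b_{i-1}+b_i)/2$, and its left endpoint is at most $(b_i+b_{i+1})/2$. Hence

$$z_i\le(\mathsf Ab)_i.\tag{4}$$

For $0<s\le1/2$, let $m\ge1$ solve $s(m^2+(m-1)^2)=1$, and put $w_i=2s(m-i)_+^2$. Then

$$w_0+w_1=2,\qquad \mathsf Aw\le w+s,\qquad (2s)^{-1/2}\le m\le\tfrac12+(2s)^{-1/2}.\tag{5}$$

**Part (a).** Take $s=v-R/t$. We show by induction that $y_i\le w_i+R(1-u/t)$ at each time $u\le t$. This holds at $u=0$. By (4) and (5), update (1) raises the bound by at most $s$. Subtracting $v$ then gives a net decrease of $R/t$, as required.

Thus $y_i\le w_i$ at time $t$. A cell $i\ge2$ of positive mass needs $y_{i-1}>0$, which forces $i<m+1$. This proves the bound on the number of cells.

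For the distortion, put $a_i=(w_{i-1}-w_{i+1})/2$, and put $P_i=0$ for $i>C$. The sequence $(a_i)$ is nonincreasing and eventually zero, and $a_i\ge4s(m-i)_+$. Moreover,

$$\sum_{j=1}^iP_j\ge1-\frac{w_i+w_{i+1}}2=\sum_{j=1}^ia_j .$$

Convexity and summation by parts give

$$\sum_iP_i^3-\sum_ia_i^3\ge3\sum_ia_i^2(P_i-a_i)\ge0 .$$

An interval of length $P_i$ contributes at least $P_i^3/12$ to the distortion. Therefore

$$D_t\ge\frac{64s^3}{12}\sum_{i\ge1}(m-i)_+^3\ge\frac43s^3(m-1)^4\ge\frac s3(1-\sqrt{2s})^4 .$$

**Part (b).** Put

$$\ell=2\log(1/v),\qquad \varepsilon=v(1-\lambda)/2,\qquad M=\lceil\ell/(1-\lambda)\rceil .$$

The hypotheses give $\ell\ge2$ and $\delta\le1/4$. Hence $\varepsilon\ge2v^2$ and $\log(1+1/\varepsilon)\le\ell$. They also give $M(1-\lambda)\le3\ell/2$ and $vM\le3/4$. Split time into windows of $M$ steps.

*Step 1: each atom has a limited total gain in a window.* Put $\tilde\beta_i^t=\beta_i^t\mathbf 1\{N_i^{t+1}\ge\varepsilon\}$, and $\tilde\beta_i^t=0$ for $i\notin\{1,\dots,C\}$. For $1\le i\le C$,

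$$\tilde\beta_i^t\le2\,\frac{N_i^{t+1}-\lambda N_i^t}{N_i^{t+1}+\varepsilon}\le2\log\frac{N_i^{t+1}+\varepsilon}{\lambda N_i^t+\varepsilon}\le2\log\frac{N_i^{t+1}+\varepsilon}{N_i^t+\varepsilon}+2\log\frac1\lambda .$$

We have $N_i^t\in[0,1]$ and $\log(1/\lambda)\le2(1-\lambda)$. The sum of $\tilde\beta_i^t$ over a window is therefore at most $2\ell+4M(1-\lambda)\le8\ell$.

*Step 2: a correction to the comparison sequence.* Start a window with $\zeta=0$ on $\mathbb Z$, and define

$$\zeta_i^{t+1}=(1-\tilde\beta_i^t)\zeta_i^t+\tilde\beta_i^t\big((\mathsf A\zeta^t)_i+1\big).$$

We claim that $0\le\zeta_i^t\le1024\ell^2$ throughout the window.

Run a random walk backward in time from $(i,t)$ to the start of the window. When it is at site $j$ and passes from time $u+1$ to time $u$, it is activated with probability $\tilde\beta_j^u$. When activated, it moves by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The recursion shows that $\zeta=\zeta_i^t$ is the expected number of activations.

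By Step 1, the expected number of activations at $j$ is at most $8\ell$ times the probability of visiting $j$. The displacement of the walk is a martingale with final variance $\zeta/2$. By Doob's $L^2$ inequality, the expected number of visited sites is at most $1+2\sqrt{2\zeta}$. Hence $\zeta\le8\ell(1+3\sqrt\zeta)$, which proves the claim.

*Step 3: comparison.* Take $s=vM/(4096\ell^2)$ in (5), so that $s\zeta\le vM/4$. Suppose that $y_i\le b_i:=w_i+e+s\zeta_i^t$ for all $i$, with $e\ge0$. There are two cases for the next step.

- If $N_i^{t+1}\ge\varepsilon$, then (4) and (5) bound the new position by $w_i+e+s\zeta_i^{t+1}-v$.
- Otherwise $P_i\le v/2$ and $\zeta_i^{t+1}=\zeta_i^t$. If the cell has positive mass, its mean is at most $\max\{0,y_i\}+v/4\le b_i+v/4$. The new position is therefore at most $b_i-3v/4$.

So the bound persists with $e$ replaced by $(e-v/2)_+$. At the end of a window, we absorb $s\zeta$ into $e$ and reset $\zeta$. One window thus replaces $e$ by $\max\{e-vM/4,\ vM/4\}$.

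Start from $e=R$. After $\lfloor4R/(vM)\rfloor$ windows we have $e\le vM/4$. For every $t\ge4R/v$ it follows that

$$y_i\le w_i+vM/2<w_i+1/2 .$$

All atoms with $i\ge m$ then lie below $1/2$, so at most $m+1$ cells meet $[1/2,1]$. Consequently

$$D_t\ge\frac1{96(m+1)^2}\ge\kappa s\ge\kappa\,\delta/\ell .\qquad∎$$

### A.5 Proposition 6

In a steady run $\beta_i=1-\lambda$, so $z_i-c_i=\delta e_1$ for every $i$. The distortion is a constant $D$. At time $0$, the left side of Lemma 1 equals $\delta\,\mathbb E\psi(Q(X)_1)$. Since $\psi$ is 1-Lipschitz,

$$\delta\big(\mathbb E\psi(X_1)-\sqrt D\big)\le KD .$$

Here $\mathbb E\psi(X_1)$ is a positive constant. Either $\sqrt D$ is at least half of it, or $D\ge\kappa\delta$. ∎

### A.6 Proposition 7 and Corollary 8

Put $\tau=v/\Gamma$. Let $m$ be a median of $X_1$, and let $R=m+3+\rho\sqrt d$. For finite nonempty sets $Y\subset[-R,\infty)\times[0,\rho]^{d-1}$, define

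$$\mathcal E(Y)=\frac12\int\operatorname{dist}(x,Y)^2p(x)\,dx+\tau\sum_{y\in Y}(y_1+R+1).$$

On a sublevel set, both the number of atoms and their positions are bounded. A minimizer $Y$ therefore exists. Each of its cells has positive mass, since otherwise deleting an atom would lower $\mathcal E$.

**Size of the minimum.** Put $h=\tau^{1/(d+2)}$ and $k_0=\lfloor8\log(1/h)\rfloor$. For $0\le k\le k_0$, cover $[k,k+1]\times[0,\rho]^{d-1}$ by a grid of mesh at most $h_k=he^{k/8}\le1$, using at most $Kh_k^{-d}$ points.

The $k$th slab has mass at most $Ke^{-k/2}$. The region beyond the last slab contributes at most $K\,\mathbb E[(1+X_1)^2;X_1>k_0]\le Ke^{-k_0/4}\le Kh^2$. Hence

$$\mathcal E(Y)\le Kh^2+K\sum_kh_k^2e^{-k/2}+K\tau\sum_k(k+1)h_k^{-d}\le K\tau^{2/(d+2)} .$$

This bounds the distortion. Since each atom costs at least $\tau$, it also gives $|Y|\le K\tau^{-d/(d+2)}$.

**No atom has $y_1=-R$.** For small $\tau$ the distortion is at most $1$. Half the mass lies in $0\le x_1\le m$, so some atom $y^*$ has $y_1^*\in[-2,m+2]$. Every point $x$ of the support then satisfies

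$$|x-y^*|\le x_1+m+2+\rho\sqrt d<x_1+R .$$

An atom with $y_1=-R$ would thus have a cell of zero mass, which is impossible.

**Rigid motion.** Let $y\in Y$ have cell $V$. Keeping the cells fixed shows that $y$ minimizes

$$y'\mapsto\frac12\int_V|x-y'|^2p(x)\,dx+\tau y'_1$$

over the allowed region. The first coordinate is not at its constraint. In the other coordinates the unconstrained minimizer is the cell's mean, which is allowed. Therefore

$$\int_V(x-y)p(x)\,dx=\tau e_1.\tag{6}$$

The gradient rule moves $y$ by $\Gamma\tau e_1=ve_1$. The configuration relative to the source is unchanged, so the same holds at every step. This proves Proposition 7.

Corollary 8(a) follows from Theorem 4 and Proposition 7, after translating the support of $p$.

For Corollary 8(b), take $p(x)=e^{-x_1}$ on $[0,\infty)\times[0,1]^{d-1}$. This density is 1-regular on every interval. Put $v=\tau=2(2+\log T)/T$.

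By (6), an atom with $y_1\ge0$ satisfies $\tau\le\mathbb E(X_1-y_1)_+=e^{-y_1}$, so $y_1\le\log T$. Shift the source and the codebook by $-(\log T)e_1$. All atoms now start in $\{x_1\le0\}$, and the source lies in $\{x_1\ge2\}$ for $t\ge T/2$. Proposition 7 gives the stated distortion. ∎

### A.7 Proposition 9

The lower bound is Theorem 3 with $L=1$, $\Lambda=0$ and $q=1/4$.

For the upper bound, rescale the support to $[0,1]$ and order the $n=\lceil T^{1/3}\rceil$ atoms increasingly. At each step the nearest atom jumps to the sample, which preserves the order.

Put $g_0=2c_1$, $g_n=2(1-c_n)$, and $g_k=c_{k+1}-c_k$ for $0<k<n$. Let $\sum'$ denote a sum over $0\le k\le n$ with the two end terms halved. The distortion of the current codebook is $\mathcal D=\frac1{12}\sum'g_k^3$.

Let $W=\sum_i(c_i-u_i)^2$, where $u_i=(i-\frac12)/n$. Its conditional expected increment is

$$\frac14\sum_i(c_i-u_i)(g_i^2-g_{i-1}^2)+\mathcal D=-2\mathcal D+\frac1{4n}{\sum}'g_k^2\le-\mathcal D+\frac1{3n^2}.$$

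The equality is summation by parts. The inequality uses $g^2/n\le g^3/3+4/(3n^3)$. Since $0\le W\le n$, summing over time and undoing the rescaling gives

$$\bar D_T\le16\Big(\frac nT+\frac1{3n^2}\Big)=O(T^{-2/3}).\qquad∎$$

### A.8 Propositions 10 and 12

*Proof of Proposition 10.* Split $[0,1]$, from left to right, into intervals of lengths

$$P_k=\frac1n+2\delta(2k-1-n),\qquad k=1,\dots,n .$$

These lengths are positive and sum to $1$. Place atom $k$ at distance $\delta$ behind the midpoint of interval $k$, and set $N_k^0=P_k$.

Since $P_{k+1}-P_k=4\delta$, the midpoint of two consecutive atoms is the common endpoint of their intervals. The intervals are thus the Voronoi cells within $[0,1]$. Each atom moves by $(1-\lambda)\delta=v$, so the run is steady. Its distortion is

$$\frac1{12}\sum_kP_k^3+\delta^2=\frac1{12n^2}+\frac{\delta^2(n^2+2)}3=\frac\delta3+\frac{(1-2\delta n^2)^2}{12n^2}+\frac{2\delta^2}3 .$$

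For $n=\lfloor(2\delta)^{-1/2}\rfloor$, this is $\delta/3+O(\delta^2)$.

On the cube, take the product of this codebook with the $n$-point midpoint grid in each other coordinate, and set the weights equal to the cell masses. The cells are products and every atom still lies $\delta e_1$ behind its cell's mean. The run is steady, and the distortion increases by $(d-1)/(12n^2)=O(\delta)$. ∎

*Proof of Proposition 12.* In the moving frame, consider a point $x$ of the cube with $jv\le1-x_1<(j+1)v$. It lies in the support of each of the last $j$ batches.

For $h\le\sqrt d$, each corresponding atom is within distance $h$ of $x$ with probability at least $(h/\sqrt d)^d$, independently of the others. For $j\ge1$, the expected squared error at $x$ is therefore at most

$$\int_0^\infty2h\,e^{-j(h/\sqrt d)^d}\,dh\le Kj^{-2/d}.$$

For $j=0$ it is at most $K$. Each value of $j$ accounts for mass at most $v$, so

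$$D_t\le Kv\Big(1+\sum_{1\le j\le1/v}j^{-2/d}\Big).$$

Evaluating the sum gives the three rates. ∎
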